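\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newtheorem{question}{Question}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbf E}
\newcommand{\eps}{\epsilon}
\newcommand{\one}{\mathbf 1}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Online Robust Mean Estimation:\\ A Short Proof with No Dependence on the Number of Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online robust mean estimation, $n$ sensors report readings over $T$ rounds, an $\eps$-fraction of the sensors are adversarial, and the mean of each round must be estimated before the next round is seen. Kane, Diakonikolas, Xiao and Liu proved that, when the clean samples are $(\eps,\delta)$-stable, an efficient algorithm achieves total $\ell_2$-error $O(\delta\log T)$.

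We give a short, self-contained proof of this theorem, with the stronger bound $O(\delta)$. The algorithm solves one convex program per coordinate and outputs a weighted mean. The analysis carries one inequality from each round to the next by completing a square. It uses no filter, no offline estimator as a black box, and no recursion over time intervals.
\end{abstract}

\section{Introduction}

\subsection{Motivation and Background}

The mean of a well-concentrated high-dimensional distribution can be estimated accurately in polynomial time even if a constant fraction of the samples are adversarial~\cite{DKKLMS16,LRV16,DK19}. The standard estimators judge each sample by looking at all of its coordinates. Kane, Diakonikolas, Xiao and Liu~\cite{KDXL24} asked what remains possible when the coordinates arrive over time and estimates cannot be revised. This happens when a fixed set of sensors, some of them malicious, is queried again and again.

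\paragraph{Online Robust Mean Estimation: Problem Setup}
We use their model unchanged.

\begin{definition}[Strong Contamination]
A list of $n$ points is an \emph{$\eps$-corrupted version} of a list $\mathcal C$ if it is obtained by changing at most $\eps n$ points of $\mathcal C$. The changes are arbitrary and may depend on all of $\mathcal C$.
\end{definition}

\begin{definition}[Online Mean Estimation]
Let $\mathcal C$ consist of $n$ i.i.d.\ samples from a distribution $X$ on $\R^M$ with mean $\mu^*$, and let $x^{(1)},\dots,x^{(n)}$ be an $\eps$-corrupted version of $\mathcal C$. Split the coordinates into $T$ blocks of size $d=M/T$. In round $t$ the algorithm receives the $t$-th blocks $x^{(1)}_t,\dots,x^{(n)}_t$ and must output $\mu_t\in\R^d$. Its \emph{error} is $\norm{\mu-\mu^*}_2$, where $\mu=(\mu_1,\dots,\mu_T)$.
\end{definition}

\subsection{Our Results}

The main theorem of~\cite{KDXL24} (Theorem~1 there, in general form Theorem~6) gives an efficient algorithm with error $O(\delta\log T)$ whenever $\mathcal C$ is $(\eps,\delta)$-stable. With a different algorithm, we obtain error $O(\delta)$ under the same hypotheses. The general statement is Theorem~\ref{thm:stable}. It implies the following.

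\begin{theorem}[Efficient Online Robust Mean Estimation]\label{thm:main}
Let $\eps>0$ be smaller than a suitable universal constant. There is a polynomial-time online algorithm that, for any number of rounds, has the following guarantees with probability at least $9/10$.
\begin{itemize}
\item When the covariance of $X$ is at most $I$, its error is $O(\sqrt\eps)$ with $n=O(M\log(2M)/\eps)$ samples.
\item When $X$ is subgaussian with covariance $I$, its error is $O(\eps\sqrt{\log(1/\eps)})$ with $n=O(M/\eps^2)$ samples.
\end{itemize}
\end{theorem}

Neither error rate can be improved, even offline~\cite[Section~1.3]{DK19}. The second item answers the first open question of~\cite{KDXL24}, which asks for an efficient algorithm with error $\tilde O(\eps)$ for Gaussians with identity covariance. It also contains the subgaussian cases of their Theorems~2 and~3, which assume independence between rounds and use exponentially many samples.

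\subsection{Overview of Techniques}

The proof in~\cite{KDXL24} runs a filter on the coordinates seen so far. It imports two offline results: the filter removes more bad weight than good weight, and small covariance certifies an accurate mean. It then bounds how far a later reweighting can move earlier means, and adds up these movements by a recursion over time intervals. The recursion costs the factor $\log T$.

We never add up movements. Instead, we keep a shrinking convex set $K_t$ of plausible weightings of the samples, which always contains the indicator of the clean samples. For $w\in K_t$, let $A_tw$ be the $w$-weighted residual of our first $t$ outputs. This is essentially the error we have made if $w$ is the right weighting. We keep $\norm{A_tw}^2$ below a budget $R(w)$ that does not depend on $t$ and is $O(\delta^2)$.

In each round, we pick the weighting $w_t$ whose budget is closest to exhausted, and output its mean. (To get a convex program, we linearize the squared error when making this choice.) Then $w_t$ incurs no new error. Another weighting incurs new squared error that is quadratic in its distance from $w_t$. But its spare budget is also quadratic in that distance, because $R$ is strongly convex.

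Our budget is a multiple of $\sum_i(1-\sqrt{w^{(i)}})$, and the square root serves two purposes. Its curvature provides the spare budget. Its nonzero slope at $1$ keeps all but $O(\eps n)$ entries of $w_t$ exactly equal to $1$. So we only need to track weightings that differ on few samples, and there the second moment is $O(\delta^2/\eps)$.

\subsection{Prior and Related Work}

\paragraph{Online Robust Mean Estimation}
The closest work is~\cite{KDXL24}, and we know of no other proof of its main theorem. We take from it the idea of constraining the second moment of the whole history, and the reduction to one coordinate per round. Inequality~\eqref{eq:cs} below is an analogue of its Lemma~3, with squared Hellinger distance in place of $\ell_1$ distance. Its Appendix~B concerns the limits of an analysis that uses only two properties of the filter. It does not apply to our algorithm, which chooses weights according to past errors.

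\paragraph{Offline Algorithmic Robust Statistics}
Convex programs over sample weights go back to~\cite{DKKLMS16}. A semidefinite constraint centered at a guess of the mean is used in~\cite{CDG19}. Kothari, Manurangsi and Velingker~\cite{KMV22} minimize a strongly convex function of the weights, in order to make a robust estimator private. Regret and mirror descent arguments analyze offline reweighting in~\cite{HLZ20,ORT26}. Lemmas~\ref{lem:clean}--\ref{lem:small} are routine consequences of stability (compare~\cite[Section~2.2]{DK19}), and we include their proofs.

\paragraph{Online Learning and Sparse Estimation}
Paying for each step with the curvature of a regularizer is the usual analysis of follow-the-regularized-leader~\cite{Sha12}. Square-root regularization is familiar from bandit problems~\cite{AB09}. Showing that a minimizer is sparse, and then using curvature only in sparse directions, is a theme in the analysis of the Lasso~\cite{BRT09}. We use no theorem from these works.

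\subsection{Discussion and Open Problems}

Our algorithm runs in polynomial time, but solving its convex programs is more expensive than filtering. We make no new claim about the filter of~\cite{KDXL24}. We also do not reprove their inefficient estimators for bounded $k$-th moments, or their $O(\eps)$ bound for Gaussians with exponentially many samples.

\begin{question}
Can the mean of a Gaussian with identity covariance be estimated online to error $O(\eps)$ from polynomially many samples?
\end{question}

\section{Preliminaries}\label{sec:prelim}

\paragraph{Basic Notation}
We write $\norm\cdot$ for the Euclidean norm and $\bar y_t=(y_1,\dots,y_t)$ for a prefix of $y$. When vectors of different lengths are combined, the shorter is padded with zeros. The clean samples are $z^{(1)},\dots,z^{(n)}$ and the observed ones are $x^{(1)},\dots,x^{(n)}$. The symbol $\E$ always denotes the average over the index $i\in[n]$, which we suppress. For example, $\E[wx_t]=\frac1n\sum_iw^{(i)}x^{(i)}_t$. Products and square roots of weight vectors are taken entrywise, and $\one_S$ is the indicator of $S\subseteq[n]$.

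\paragraph{Stability Condition}
Our only assumption on the clean samples is the one made in~\cite{KDXL24}.

\begin{definition}[$(\eps,\delta)$-stability]
Let $0<\eps<1/2$ and $\delta\ge\eps$. The list $z^{(1)},\dots,z^{(n)}$ is \emph{$(\eps,\delta)$-stable} with respect to $\mu^*$ if, for all unit vectors $v$ and all $G\subseteq[n]$ with $|G|\ge(1-\eps)n$,
\[
\Big|\frac1{|G|}\sum_{i\in G}\ip v{z^{(i)}-\mu^*}\Big|\le\delta
\qquad\text{and}\qquad
\Big|\frac1{|G|}\sum_{i\in G}\ip v{z^{(i)}-\mu^*}^2-1\Big|\le\frac{\delta^2}{\eps}.
\]
\end{definition}

The following sampling bounds are used only to deduce Theorem~\ref{thm:main} from Theorem~\ref{thm:stable}.

\begin{fact}\label{fact:samples}
Draw $n$ i.i.d.\ samples from $X$. For small $\eps$ and a large constant $C$, each of the following holds with probability at least $9/10$.
\begin{enumerate}
\item {\rm\cite[Proposition~2.2]{DK19}} If $X$ is subgaussian with covariance $I$ and $n\ge CM/\eps^2$, the samples are $(\eps,O(\eps\sqrt{\log(1/\eps)}))$-stable.
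\item {\rm\cite[Theorem~1.4]{DKP20}} If $X$ has covariance at most $I$ and $n\ge CM\log(2M)/\eps$, one can delete $O(\eps n)$ samples so that the rest have mean within $O(\sqrt\eps)$ of $\mu^*$ and second moment matrix about $\mu^*$ at most $O(1)\cdot I$.
\end{enumerate}
\end{fact}

From now on the clean samples are $(\eps,\delta)$-stable and $\eps\le10^{-5}$. We may assume that $d=1$ and $T=M$, since a block can be processed one coordinate at a time. We may also assume that $\eps n$ is a positive integer. Indeed, if $\eps n<1$ the empirical mean has error at most $\delta$, and otherwise lowering $\eps$ to $\lfloor\eps n\rfloor/n$ preserves all hypotheses.

Fix a set $B$ of exactly $\eps n$ indices that contains the corrupted ones, and let $H=[n]\setminus B$. Put
\[
\rho=4\delta^2/\eps,\qquad\text{so that}\qquad 4\eps\le\rho\quad\text{and}\quad\sqrt{\eps\rho}=2\delta .
\]
Call $c\in\R^t$ \emph{accurate} if $\norm{c-\bar\mu^*_t}\le\sqrt\rho/2$. Note that $\sqrt\rho/2\ge300\delta$.

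\begin{lemma}\label{lem:clean}
Let $c\in\R^t$ be accurate, let $v\in\R^t$ be a unit vector, and let $f=\ip v{\bar z_t-c}^2$. Then $|\E[f]-1|\le\rho$. Moreover, $\E[af]\le r\rho$ whenever $a\in[0,1]^n$, $r\ge1$ and $\E[a]\le r\eps$.
\end{lemma}
\begin{proof}
Let $S$ index the $\eps n$ largest values of $f$. Then $\E[af]\le r\,\E[\one_Sf]$, so for the second claim it suffices to show $\E[\one_Sf]\le\rho$. If $c=\bar\mu^*_t$, stability gives $|\E[f]-1|\le\rho/4$ and
\[
\E[\one_Sf]\le(1+\rho/4)-(1-\eps)(1-\rho/4)\le3\rho/4 .
\]
Moving $c$ by at most $\sqrt\rho/2$ changes $\E[f]$ by at most $\delta\sqrt\rho+\rho/4\le\rho/2$. It changes $\E[\one_Sf]^{1/2}$ by at most $\sqrt{\eps\rho}/2\le\sqrt\rho/10$.
\end{proof}

Let $m_t$ be the \emph{trimmed mean} of round $t$: the average of $x_t^{(1)},\dots,x_t^{(n)}$ after the $\eps n$ largest and the $\eps n$ smallest values are dropped.

\begin{lemma}\label{lem:trim}
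$|m_t-\mu^*_t|\le6\delta$.
\end{lemma}
\begin{proof}
Corruption shifts each order statistic by at most $\eps n$ ranks. So $m_t$ lies between the means of the $(1-2\eps)n$ smallest and the $(1-2\eps)n$ largest clean values. By stability, Cauchy--Schwarz and Lemma~\ref{lem:clean}, both means are within $(\delta+\sqrt{2\eps\cdot2\rho})/(1-2\eps)\le6\delta$ of $\mu^*_t$.
\end{proof}

\section{Efficient Online Robust Mean Estimation}\label{sec:main}

In this section we prove Theorem~\ref{thm:main}. In round $t$, the algorithm centers the data at $c_t=(\mu_1,\dots,\mu_{t-1},m_t)$. Define the second moment, the residual and the budget of a weight vector $w$ by
\[
Q_t(w)=\E\big[w(\bar x_t-c_t)(\bar x_t-c_t)^\top\big],\qquad
A_tw=\E\big[w(\bar x_t-\bar\mu_t)\big],\qquad
R(w)=\lambda\,\E\big[1-\sqrt w\,\big].
\]
Here $\lambda=2500\rho$, so that $\lambda\eps=(100\delta)^2$. The maps $Q_t$ and $A_t$ are linear, and $A_0=0$.

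\begin{algorithm}[ht]
\caption{Online Reweighting}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\eps$, $\delta$, and $n$ samples revealed one coordinate at a time.
\STATE $K_0\gets\{w\in[0,1]^n:\E[w]\ge1-\eps\}$ and $\theta_0\gets0$.
\FOR{$t=1,\dots,T$}
\STATE $K_t\gets\{w\in K_{t-1}:Q_t(w)\preceq(1+5\rho)I\}$.
\STATE Let $w_t$ minimize the convex function $J_t(w)=R(w)-2\ip{\theta_{t-1}}{A_{t-1}w}$ over $K_t$.
\STATE \textbf{Output} $\mu_t=\E[w_tx_t]/\E[w_t]$, and set $\theta_t\gets A_tw_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:stable}
Let $\eps\le10^{-5}$. Given any $\eps$-corrupted version of a list that is $(\eps,\delta)$-stable with respect to $\mu^*$, Algorithm~\ref{alg:main} achieves $\norm{\mu-\mu^*}\le102\,\delta$. It can be implemented in polynomial time.
\end{theorem}

Each round is a convex program with explicit semidefinite constraints. We treat its solution as exact here, and check in Appendix~\ref{app:precision} that polynomially many bits suffice.

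For the next three lemmas, fix $t$ and assume that $c_1,\dots,c_t$ are accurate. By Lemma~\ref{lem:clean}, the compact convex set $K_t$ then contains $\one_H$, so $w_t$ exists. We first note that small sets have small second moment, even if they include the corrupted samples.

\begin{lemma}\label{lem:small}
If $w\in K_t$, $B\subseteq D\subseteq[n]$ and $|D|\le3\eps n$, then $Q_t(w\one_D)\preceq10\rho I$.
\end{lemma}
\begin{proof}
The weights $w'=w-w\one_D$ are supported on $H$, and $\E[1-w']\le4\eps$. Lemma~\ref{lem:clean} with $a=1-w'$ gives $Q_t(w')\succeq(1-\rho-4\rho)I$. Subtract this from $Q_t(w)\preceq(1+5\rho)I$.
\end{proof}

Call $w$ \emph{sparse} if $w^{(i)}<1$ for fewer than $\eps n$ indices $i\in H$. The minimizer is sparse, because otherwise it would gain by trading corrupted weight for clean weight.

\begin{lemma}\label{lem:sparse}
If $\norm{\theta_{t-1}}\le200\delta$, then $w_t$ is sparse.
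\end{lemma}
\begin{proof}
Suppose that $w_t<1$ on a set $S\subseteq H$ of size $\eps n$, and let $h=4\one_S-w_t\one_B$. Then $\E[h]\ge0$, and for all $s\le t$ Lemma~\ref{lem:clean} gives
\[
Q_s(w_t+h)\preceq Q_s(\one_H)+4Q_s(\one_S)\preceq(1+5\rho)I .
\]
Hence $w_t+\eta h\in K_t$ for small $\eta>0$. This step raises $\sqrt{w_t}$ by at least $2\eta$ on $S$ and lowers it by at most $\eta$ on $B$. So $R$ drops by at least $\eta\lambda\eps=10^4\eta\delta^2$.

Since $c_t$ begins with $\bar\mu_{t-1}$, Cauchy--Schwarz and Lemmas~\ref{lem:clean} and~\ref{lem:small} give $\norm{A_{t-1}h}\le4\sqrt{\eps\rho}+\sqrt{10\eps\rho}\le15\delta$. So the linear part of $J_t$ rises by at most $6000\eta\delta^2$. Thus $J_t$ decreases, contradicting the choice of $w_t$.
\end{proof}

Next, the curvature of $R$ pays for the difference between the residuals of two sparse weight vectors.

\begin{lemma}\label{lem:growth}
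If $w_t$ and $w\in K_t$ are sparse, then $J_t(w)\ge J_t(w_t)+3\norm{A_t(w-w_t)}^2$.
\end{lemma}
\begin{proof}
Let $\Delta=\E[(\sqrt w-\sqrt{w_t})^2]$. For $a,b\in[0,1]$, the numbers $2\sqrt{(a+b)/2}$ and $\sqrt a+\sqrt b$ have sum at most $4$, and the square of the first exceeds that of the second by $(\sqrt a-\sqrt b)^2$. So their difference is at least $(\sqrt a-\sqrt b)^2/4$. Since $J_t(\frac{w+w_t}2)\ge J_t(w_t)$, we get
\begin{equation}\label{eq:curvature}
J_t(w)-J_t(w_t)\ \ge\ J_t(w)+J_t(w_t)-2J_t\big(\tfrac{w+w_t}2\big)\ \ge\ \lambda\Delta/4\ =\ 625\rho\Delta .
\end{equation}

By sparsity, $w$ and $w_t$ agree outside a set $D\supseteq B$ of size at most $3\eps n$. Also, Jensen's inequality and $w_t\in K_t$ give $\norm{\bar\mu_t-c_t}^2=(\mu_t-m_t)^2\le2(1+5\rho)$. Write $w-w_t=(\sqrt w-\sqrt{w_t})(\sqrt w+\sqrt{w_t})\one_D$. For every unit vector $v$, Cauchy--Schwarz and Lemma~\ref{lem:small} give
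\begin{equation}\label{eq:cs}
\begin{aligned}
\ip v{A_t(w-w_t)}^2
&\le4\Delta\,\E\Big[(w+w_t)\one_D\big(\ip v{\bar x_t-c_t}^2+\norm{\bar\mu_t-c_t}^2\big)\Big]\\
&\le4\Delta\big(20\rho+12\eps(1+5\rho)\big)\ \le\ 100\rho\Delta .
\end{aligned}
\end{equation}
Comparing \eqref{eq:curvature} and \eqref{eq:cs} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
We show by induction on $t$ that $c_1,\dots,c_t$ are accurate and that
\begin{equation}\label{eq:invariant}
\norm{A_tw}^2+\norm{A_tw-\theta_t}^2\le R(w)\qquad\text{for every sparse }w\in K_t .
\end{equation}
First we note what this implies. The vector $\one_H\in K_t$ is sparse and $R(\one_H)=(100\delta)^2$. Moreover $A_t\one_H=(1-\eps)(\nu-\bar\mu_t)$, where $\nu$ is the mean of $\bar z_t$ over $H$, and $\norm{\nu-\bar\mu^*_t}\le\delta$ by stability. So \eqref{eq:invariant} gives
\begin{equation}\label{eq:error}
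\norm{\bar\mu_t-\bar\mu^*_t}\le102\delta\qquad\text{and}\qquad\norm{\theta_t}\le200\delta .
\end{equation}
For $t=T$ this is the claimed error bound.

The case $t=0$ holds because $R\ge0$. Assume the claim for $t-1$. By \eqref{eq:error} and Lemma~\ref{lem:trim}, $\norm{c_t-\bar\mu_t^*}\le108\delta$, so $c_t$ is accurate. By \eqref{eq:error} and Lemma~\ref{lem:sparse}, $w_t$ is sparse. The choice of $\mu_t$ makes the last coordinate of $A_tw_t$ zero, so $\theta_t=A_{t-1}w_t$. Put $p=\theta_t-\theta_{t-1}$. The induction hypothesis, applied to $w_t\in K_{t-1}$, says that $R(w_t)\ge\norm{\theta_t}^2+\norm p^2$.

Now let $w\in K_t$ be sparse and put $u=A_t(w-w_t)$. By Lemma~\ref{lem:growth},
\begin{equation}\label{eq:square}
\begin{aligned}
R(w)&\ge R(w_t)+2\ip{\theta_{t-1}}u+3\norm u^2\\
&\ge\norm{\theta_t}^2+\norm p^2+2\ip{\theta_t-p}u+3\norm u^2\\
&=\norm{\theta_t+u}^2+\norm u^2+\norm{p-u}^2 .
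\end{aligned}
\end{equation}
Since $\theta_t+u=A_tw$, this proves \eqref{eq:invariant}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The subgaussian case follows from Theorem~\ref{thm:stable} and Fact~\ref{fact:samples}(1). For bounded covariance, replace the samples deleted in Fact~\ref{fact:samples}(2) by copies of $\mu^*$, for the analysis only. The input is an $\eps'$-corrupted version of the new list, where $\eps'$ is a fixed constant multiple of $\eps$. The new list still has mean within $O(\sqrt\eps)$ of $\mu^*$ and second moment matrix at most $O(1)\cdot I$. By Cauchy--Schwarz it is $(\eps',O(\sqrt\eps))$-stable, and Theorem~\ref{thm:stable} applies with $\eps'$.
\end{proof}

\begin{thebibliography}{KDXL24}

\bibitem[AB09]{AB09}
J.-Y. Audibert and S.~Bubeck.
Minimax policies for adversarial and stochastic bandits.
In \emph{COLT}, 2009.

\bibitem[BRT09]{BRT09}
P.~J. Bickel, Y.~Ritov, and A.~B. Tsybakov.
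Simultaneous analysis of Lasso and Dantzig selector.
\emph{Annals of Statistics}, 37(4):1705--1732, 2009.

\bibitem[Bub15]{Bub15}
S.~Bubeck.
Convex optimization: Algorithms and complexity.
\emph{Foundations and Trends in Machine Learning}, 8(3--4), 2015. arXiv:1405.4980.

\bibitem[CDG19]{CDG19}
Y.~Cheng, I.~Diakonikolas, and R.~Ge.
High-dimensional robust mean estimation in nearly-linear time.
In \emph{SODA}, 2019. arXiv:1811.09380.

\bibitem[DK19]{DK19}
I.~Diakonikolas and D.~M. Kane.
Recent advances in algorithmic high-dimensional robust statistics.
arXiv:1911.05911, 2019.

\bibitem[DKK$^+$16]{DKKLMS16}
I.~Diakonikolas, G.~Kamath, D.~M. Kane, J.~Li, A.~Moitra, and A.~Stewart.
Robust estimators in high dimensions without the computational intractability.
In \emph{FOCS}, 2016.

\bibitem[DKP20]{DKP20}
I.~Diakonikolas, D.~M. Kane, and A.~Pensia.
Outlier robust mean estimation with subgaussian rates via stability.
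In \emph{NeurIPS}, 2020. arXiv:2007.15618.

\bibitem[GLS88]{GLS88}
M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver.
\emph{Geometric Algorithms and Combinatorial Optimization}.
Springer, 1988.

\bibitem[HLZ20]{HLZ20}
S.~B. Hopkins, J.~Li, and F.~Zhang.
Robust and heavy-tailed mean estimation made simple, via regret minimization.
In \emph{NeurIPS}, 2020.

\bibitem[KDXL24]{KDXL24}
D.~M. Kane, I.~Diakonikolas, H.~Xiao, and S.~Liu.
Online robust mean estimation.
In \emph{SODA}, 2024. Numbering refers to arXiv:2310.15932.

\bibitem[KMV22]{KMV22}
P.~K. Kothari, P.~Manurangsi, and A.~Velingker.
Private robust estimation by stabilizing convex relaxations.
In \emph{COLT}, 2022. arXiv:2112.03548.

\bibitem[LRV16]{LRV16}
K.~A. Lai, A.~B. Rao, and S.~Vempala.
Agnostic estimation of mean and covariance.
In \emph{FOCS}, 2016.

\bibitem[ORT26]{ORT26}
R.~I. Oliveira, Z.~F. Rico, and P.~Thompson.
The optimization landscape of robust high-dimensional mean estimation: stability, moment adaptation, and mirror descent reweighting.
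arXiv:2611.14966, 2026.

\bibitem[Sha12]{Sha12}
S.~Shalev-Shwartz.
Online learning and online convex optimization.
\emph{Foundations and Trends in Machine Learning}, 4(2):107--194, 2012.

\end{thebibliography}

\appendix
\section*{Appendix}

\section{Finite Precision}\label{app:precision}

\paragraph{Solving the Programs}
Suppose that a convex body in $\R^n$ lies in a known ball of radius $r_1$ and contains some ball of radius $r_0$. The ellipsoid method minimizes a continuous convex function with values in $[-L,L]$ over this body, to additive error $\gamma$, with $O(n^2\log(2Lr_1/(\gamma r_0)))$ calls to separation, value and gradient oracles~\cite[Section~2.2]{Bub15}; see~\cite{GLS88} for bit complexity. Gradients are needed only at interior points.

For $K_t\subseteq[0,1]^n$, separation amounts to checking linear inequalities and $t$ semidefinite constraints. By Lemma~\ref{lem:clean}, $K_t$ contains the box with sides $[1-\eta/n,1]$ on $H$ and $[\eta,2\eta]$ on $B$, provided that $\eta\le1/2$ and $\eta\norm{\bar x^{(i)}_s-c_s}^2\le\rho$ for all $i$ and all $s\le t$. Inequality~\eqref{eq:curvature} does not use sparsity, so every near-minimizer of $J_t$ is near $w_t$. Hence $w_t$ can be computed to $b$ bits in time polynomial in $b$ and the input length.

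\paragraph{Effect of Rounding}
Let $w_t$ be the exact minimizer of the program formed from the previously computed values, and put $\theta_t^\circ=A_{t-1}w_t$. Compute and round $\mu_t$ and $\theta_t$ so that $A_tw_t$ and $\theta_t$ are both within $\xi=\delta/(1000M)$ of $\theta_t^\circ$. Lemmas~\ref{lem:small} and~\ref{lem:sparse} are unaffected. So is Lemma~\ref{lem:growth}: the exact weighted mean is within $\sqrt{(1+5\rho)/(1-\eps)}$ of $m_t$ and within $2\xi$ of $\mu_t$, so $(\mu_t-m_t)^2\le2(1+5\rho)$ still holds.

We claim that \eqref{eq:invariant} holds with $t\delta^2/M$ added to its right side, which still implies \eqref{eq:error}. Indeed, \eqref{eq:square} with $\theta_t^\circ$ in place of $\theta_t$ gives
\[
\norm{\theta_t^\circ+u}^2+\norm u^2\ \le\ R(w)+(t-1)\delta^2/M\ \le\ (101\delta)^2,
\]
where we used $R\le\lambda\eps$ on $K_0$. Now $A_tw$ is within $\xi$ of $\theta_t^\circ+u$, and $A_tw-\theta_t$ is within $2\xi$ of $u$. Passing to these two vectors increases the left side by at most $606\delta\xi+5\xi^2\le\delta^2/M$, as required.

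\end{document}
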